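# Steady-state analysis of the continuous finite-time-convergent differentiator: the critical exponent 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract:** The continuous finite-time-convergent differentiator of Wang and Lin has two gains and an exponent $\alpha\in(0,1)$. Its frequency analysis presupposes that the signal determines the steady state. This paper decides when that can be ensured by tuning. For a ball of signals in the Hölder space $C^r$, $r>2$, there are gains giving every signal a unique, globally asymptotically stable steady state if and only if $\alpha\le\min\{1-2/r,\,3/5\}$. In particular, for $\alpha>3/5$ and any gains, there are trigonometric polynomials of arbitrarily small $C^r$ norm that produce two different periodic derivative estimates, however large $r$ is.

## 1. Introduction

A differentiator is usually started without knowledge of the true derivative, so its output should eventually depend on the signal alone. Stable linear differentiators have this property. With suitable gains, so does the sliding mode differentiator [2] on signals with a known bound on the second derivative, because its error vanishes.

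In [1], Wang and Lin studied the continuous differentiator

$$
\begin{aligned}
\dot x_1&=x_2-k_1|x_1-v(t)|^{\frac{\alpha+1}{2}}\operatorname{sgn}(x_1-v(t)),\\
\dot x_2&=-k_2|x_1-v(t)|^{\alpha}\operatorname{sgn}(x_1-v(t)),
\end{aligned}\tag{1}
$$

where $k_1,k_2>0$ and $0<\alpha<1$. It lies between the sliding mode case $\alpha=0$ and the linear case $\alpha=1$. They estimated its residual error with a Lyapunov function. They also derived a describing function model, which is stable for all gains.

In [3, 4], Lyapunov functions and input-to-state stability were developed for such homogeneous systems, and in [5] a homogeneous $\mathcal L_2$-gain was used for tuning. These results bound the size of the error. They do not compare two solutions inside the residual set.

In [6], frequency responses were defined for convergent systems, whose steady state is unique and globally stable (see also [7]). The recent theory in [8] assumes a steady-state manifold and locally Lipschitz dynamics. The closest work on steady states is [9], which applies regularization and averaging to periodically perturbed, under-tuned super-twisting loops, that is, to $\alpha=0$. We know of no earlier criterion for convergence of (1) on a ball of signals.

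In this paper, we prove that (1) can be tuned to be convergent on a ball of $C^r$, $r>2$, exactly when

$$\alpha\le\min\{1-2/r,\;3/5\}.$$

The first bound comes from scaling. The second comes from tangencies between $x_1$ and the signal. A tangency of high enough order amplifies small deviations by an unbounded factor. For $\alpha\le3/5$, suitable gains control all tangencies. For $\alpha>3/5$, the Borsuk–Ulam theorem shows that no gains can do so. Thus the exponents nearest to the linear case are the ones that fail.

Section 2 gives preliminaries, and Section 3 states the problem. Section 4 proves convergence, and Section 5 constructs multiple steady states. Section 6 gives the tuning criterion and its meaning for frequency analysis, and Section 7 concludes.

## 2. Preliminaries

Put

$$s=\frac2{1-\alpha},\qquad p=s-2,\qquad \beta=\frac{1+\alpha}2=1-\frac1s,$$

so that $\alpha=1-2/s$. The exponents $\alpha=1/3$ and $3/5$ correspond to $s=3$ and $5$. Let $F(y)=k_1|y|^\beta\operatorname{sgn}y$ and $G(y)=k_2|y|^\alpha\operatorname{sgn}y$. With $e=(x_1-v,\,x_2-\dot v)$ and $w=\ddot v$, the error system is

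$$\dot e_1=e_2-F(e_1),\qquad \dot e_2=-G(e_1)-w(t).\tag{2}$$

The right-hand sides grow sublinearly, so solutions extend to $\mathbb R$. Their uniqueness is not assumed. By the Arzelà–Ascoli theorem, solutions with bounded initial values have locally uniformly convergent subsequences, and the limits solve the limiting system. We use this when the inputs converge locally uniformly or boundedly almost everywhere, and when $F,G$ are approximated uniformly. The letters $c,C$ denote positive constants.

**Definition 1:** Let $v\in C^2(\mathbb R)$ with $\ddot v$ bounded. Differentiator (1) is *convergent for $v$* if (2) has exactly one solution $e^*$ bounded on $\mathbb R$, and $e^*$ is uniformly globally asymptotically stable.

This is the uniform convergence of [6, 7]. It fails if a periodic signal has two distinct periodic responses. Such responses have different derivative estimates $x_2$, since $\dot x_2$ determines $x_1$.

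**Definition 2:** For $r>0$, let $k$ be the largest integer strictly below $r$, and put

$$[v]_r=\sup_{t\ne u}\frac{|v^{(k)}(t)-v^{(k)}(u)|}{|t-u|^{r-k}},\qquad \|v\|_r=\sup|v|+[v]_r .$$

For integer $r$, $[v]_r$ is the essential supremum of $|v^{(r)}|$. Also $[v]_s=[w]_p$.

For $\lambda>0$, system (2) and the seminorm $[w]_p$ are invariant under

$$w\mapsto\lambda^{-p}w(t_0+\lambda t),\qquad e_i\mapsto\lambda^{-(s+1-i)}e_i(t_0+\lambda t).\tag{3}$$

System (1) has the same symmetry, with $v$ scaled like $e_1$.

The next lemma is a standard consequence of homogeneity [3, 4]. We include a proof that covers all gains.

**Lemma 1:** There are $K>0$ and a continuous positive definite function $N$, of class $C^1$ off the origin, with $N(\lambda^se_1,\lambda^{s-1}e_2)=\lambda N(e)$, such that along (2)

$$\dot N\le-1\quad\text{whenever } e\ne0 \text{ and } N\ge K|w|^{1/p}.$$

**Proof:** Let $H=\int_0^{e_1}G+e_2^2/2$ and $V=H^\nu-\eta e_1e_2$, where $\nu=(2s-1)/(2s-2)$. For $w=0$,

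$$\dot V=-\nu H^{\nu-1}FG-\eta\,(e_2^2-e_2F-e_1G).$$

On the compact curve $H=1$, the bracket is positive near the points with $e_1=0$, and $FG$ has a positive lower bound elsewhere. Thus $V>0$ and $\dot V<0$ on this curve for small $\eta>0$. By homogeneity, a multiple $N$ of $V^{1/(2s-1)}$ satisfies $\dot N\le-2+C|w|N^{-p}$ for general $w$. Take $K^p=C$. ∎

## 3. Problem statement

Given $\alpha$, $r>2$ and $\Gamma>0$, we ask whether some gains make (1) convergent for every $v$ with $\|v\|_r\le\Gamma$.

### 3.1 Difference of two solutions

The difference $\xi=\tilde e-e$ of two solutions of (2) satisfies

$$\dot\xi_1=\xi_2-a(t)\xi_1,\qquad\dot\xi_2=-b(t)\xi_1.\tag{4}$$

Here $a,b$ are the difference quotients of $F,G$ between $e_1$ and $\tilde e_1$. They are the derivatives when $e_1=\tilde e_1\neq0$, and we set them to zero when $e_1=\tilde e_1=0$. For $0<\gamma<1$ and $z\ne1$, we have $0<(|z|^\gamma\operatorname{sgn}z-1)/(z-1)\le2$. Therefore

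$$0\le a\le2k_1|e_1|^{-1/s},\qquad0\le b\le2k_2|e_1|^{-2/s},\tag{5}$$

and the same bounds hold with $\tilde e_1$. The difficulty lies at the zeros of the tracking error.

### 3.2 Zeros of the tracking error

**Lemma 2:** Let $w$ be smooth, with all its zeros of order less than $p$, and let $e$ solve (2). At each zero $t_0$ of $e_1$,

$$e_1(t)=d\,(t-t_0)^q(1+o(1)),\qquad d\ne0,$$

with an integer $q<s$. If $e_2(t_0)\ne0$, then $q=1$. Otherwise $q=j+2$, where $j\ge0$ is the order of vanishing of $w$ at $t_0$.

**Proof:** The first case is clear. In the second, take $t_0=0$ and $q=j+2<s$. Let $\mu$ be the maximum of $|e_1|$ between $0$ and $t$. Integrating (2) gives

$$\Big|e_1(t)+\int_0^t(t-u)w(u)\,du\Big|\le C(|t|\mu^\beta+t^2\mu^\alpha).\tag{6}$$

Hence $\mu\le C(|t|\mu^\beta+t^2\mu^\alpha+|t|^q)$. Considering the largest of the three terms gives $\mu=O(|t|^s+|t|^q)=O(|t|^q)$. The right side of (6) is then $O(|t|^{q+1-q/s})=o(|t|^q)$. ∎

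We call $q$ the *order* of the zero. The zero is *singular* if $q\ge s/2$. The function $|e_1|^{-1/s}$ is integrable near every zero in Lemma 2, while $|e_1|^{-2/s}$ fails to be integrable exactly at the singular ones.

## 4. Convergence of the continuous differentiator

We will use the gain condition

$$(1+\alpha)k_1^2\ge8k_2.\tag{7}$$

**Theorem 1:** Assume one of the following:

1. $\alpha\le1/3$;
2. $\alpha\le3/5$ and (7) holds;
3. (7) holds and the signals are restricted to sinusoids.

There are $\varepsilon,c,C>0$, depending only on $\alpha,k_1,k_2$, such that (1) is convergent for every such signal with $\ddot v$ bounded and $[v]_s\le\varepsilon$. Moreover, if $|\ddot v|\le L$ with $L>0$, every solution satisfies

$$|e_i(t)-e_i^*(t)|\le CL^{(s+1-i)/p}\exp\big(-cL^{-1/p}(t-t_1)\big),\qquad i=1,2,\tag{8}$$

for $t\ge t_1=t_0+2N(e(t_0))$.

The proof rescales the signal to a polynomial, in the manner of the scaling proof of Schauder estimates [10]. Define the local time scale

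$$\rho_w(t)=\sup_{u\in\mathbb R}\Big(K|w(u)|^{1/p}-\tfrac12|t-u|\Big).\tag{9}$$

It is finite if $w$ is bounded or is a polynomial of degree less than $p$. It is $\frac12$-Lipschitz and at least $K|w|^{1/p}$. Under (3), it becomes $\lambda^{-1}\rho_w(t_0+\lambda t)$.

A solution is *settled* at $t$ if $N(e(t))\le\rho_w(t)$. By Lemma 1, $N-\rho_w$ decreases at rate at least $1/2$ while it is positive. Hence every solution is settled for $t\ge t_0+2N(e(t_0))$, and a solution bounded on $\mathbb R$ is settled everywhere.

### 4.1 Polynomial signals

**Lemma 3:** Let $W\ne0$ be a polynomial of degree $m<p$. Let $E,\tilde E$ solve (2) with $w=W$ and be settled on $\mathbb R$.

(a) For all large $t$, $E_1$ and $\tilde E_1$ are nonzero and have the same sign. Every solution of the associated system (4) tends to zero as $t\to+\infty$.

(b) If $m=0$, then $E_1$ has no zeros. If (7) holds, every zero of $E_1$ has order at most $\max\{1,m\}$.

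**Proof:** Since $m/p<1$, (9) gives

$$\rho_W(t)\le C(1+|t|)^{m/p}.\tag{10}$$

First let $W$ be constant, and let $e$ be a solution bounded on $\mathbb R$. Define $y_*\neq0$ by $G(y_*)=-W$. The function

$$H_*=\int_{y_*}^{e_1}(G(y)-G(y_*))\,dy+\tfrac12(e_2-F(y_*))^2$$

satisfies $\dot H_*=-(G(e_1)-G(y_*))(F(e_1)-F(y_*))\le0$. As $t\to-\infty$, Barbalat's lemma gives first $e_1\to y_*$ and then $\dot e_1\to0$. Thus $H_*(-\infty)=0$, and $e$ is the equilibrium. This proves (b) for $m=0$.

For (a), put $\lambda(t)=|W(t)|^{1/p}$. For large $t$, this is comparable to $t^{m/p}$, and $\dot\lambda\to0$. Apply (3) at any times $t_n\to+\infty$, with scale $\lambda(t_n)$. The inputs converge to the constant $\pm1$ given by the eventual sign of $W$. By (10), every limit of the rescaled solutions is bounded on $\mathbb R$, so it is the equilibrium for this constant.

Consequently $E_1/\lambda^s$ and $\tilde E_1/\lambda^s$ have a common limit $y_*\ne0$, and $\lambda a\to F'(y_*)$, $\lambda^2b\to G'(y_*)$. For $z=(\xi_1,\lambda\xi_2)$, system (4) becomes

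$$\lambda\dot z=\begin{pmatrix}-\lambda a&1\\-\lambda^2b&\dot\lambda\end{pmatrix}z .$$

The matrix has a Hurwitz limit and $\int^\infty dt/\lambda=\infty$. Hence $z\to0$, and so $\xi\to0$.

For the rest of (b), suppose $E(t_0)=0$. We use the coordinate $\zeta=|E_1|^\beta\operatorname{sgn}E_1$ of [1, 11], together with a time change known for the super-twisting algorithm [12]:

$$\tau(t)=\int_{t_0}^t|E_1(u)|^{-1/s}du.$$

By Lemma 2, $\tau$ is finite and strictly increasing. By (10), $\tau(t)\le-c|t|^{1-m/p}$ as $t\to-\infty$. Off the discrete zero set of $E_1$,

$$\dot\zeta=\beta\dot\tau(E_2-k_1\zeta),\qquad\dot E_2=-k_2\dot\tau\zeta-W.$$

If $\phi''-\beta k_1\phi'+\beta k_2\phi=0$, it follows that

$$\frac d{dt}\Big(\phi(\tau)E_2-\beta^{-1}\phi'(\tau)\zeta\Big)=-\phi(\tau)W.$$

By (7), the characteristic roots of the equation for $\phi$ are real and positive. Since $E$ grows at most polynomially, the bracket tends to zero at $-\infty$. It also vanishes at $t_0$, so

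$$\int_{-\infty}^{t_0}\phi(\tau(t))W(t)\,dt=0.$$

We may choose $\phi$ positive, or with its only zero and sign change at any prescribed point. Therefore $W$ changes sign at least twice before $t_0$. If the zero of $E_1$ has order $q$, then $W$ also vanishes to order $q-2$ at $t_0$. Thus $q\le m$. ∎

**Lemma 4:** Let $W,E$ be as in Lemma 3, and let $(w_n,e^n)$ solve (2) and converge locally uniformly to $(W,E)$. Suppose that all zeros of $E_1$ are simple, or that $s>4$ and all have order at most two. Then, for every compact interval $I$,

$$\limsup_{n\to\infty}\int_I|e_1^n|^{-2/s}dt<\infty.$$

**Proof:** It suffices to consider large $n$ and a small fixed neighborhood of each zero. Near a simple zero, $|\dot e_1^n|\ge c$. The set $\{|e_1^n|\le\delta\}$ then has measure at most $C\delta$, which suffices because $2/s<1$.

Near a double zero, $W\neq0$, so $|\dot e_2^n|\ge c$. Let $\delta\le1$. The set $\{|e_2^n|\le2k_1\sqrt\delta\}$ is an interval of length at most $C\sqrt\delta$. Its complement consists of at most two intervals. On each of them, whenever $|e_1^n|\le\delta$, the derivative $\dot e_1^n$ has the sign of $e_2^n$ and modulus at least $k_1\sqrt\delta$, because $\beta>1/2$.

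The strip $|e_1^n|\le\delta$ is therefore crossed at most once on each interval, in time at most $2\sqrt\delta/k_1$. So $\{|e_1^n|\le\delta\}$ has measure at most $C\sqrt\delta$. This suffices because $2/s<1/2$. ∎

### 4.2 General signals

Where $\rho_w>0$, measure the difference of two solutions by

$$D=|\xi_1|\rho_w^{-s}+|\xi_2|\rho_w^{1-s}.$$

**Lemma 5:** In each case of Theorem 1, there are $\varepsilon>0$ and $R\ge1$ with the following property. Let $w$ be bounded (and a sinusoid in case 3), with $[w]_p\le\varepsilon$ and $\rho_w(0)=1$. If $e,\tilde e$ are settled on $[-R,\infty)$, there is $t'\in[1,R]$ such that

$$\rho_w\ge1/R\ \text{ and }\ D\le RD(0)\ \text{ on }[0,t'],\qquad D(t')\le\tfrac12D(0).\tag{11}$$

**Proof:** Otherwise, take counterexamples $w_n,e^n,\tilde e^n$ for $\varepsilon=1/n$ and $R=n$. Then $K|w_n(t)|^{1/p}\le1+|t|/2$. Taylor's formula gives polynomials $P_n$ of degree less than $p$ with

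$$|w_n(t)-P_n(t)|\le|t|^p/n.$$

Their coefficients are bounded. Along a subsequence, $w_n$ converges locally uniformly to a polynomial $W$ of degree $m<p$.

The same estimate gives $K|w_n(u)|^{1/p}\le C+|u|/4$ for large $n$. For bounded $t$, the supremum in (9) can thus be restricted to a fixed bounded set. Hence $\rho_{w_n}\to\rho_W$ locally uniformly. In particular $\rho_W(0)=1$, so $W\ne0$.

The zeros of $W$ have order less than $p$, so (9) gives $\rho_W>0$ at these zeros too. Therefore $\inf_{\mathbb R}\rho_W>0$. Along a further subsequence, $e^n,\tilde e^n$ converge to solutions $E,\tilde E$ settled on $\mathbb R$.

The degree is restricted as follows.

- In case 1, $p\le1$, so $m=0$.
- In case 2, $p\le3$. Either $m\le1$, or $m=2$ and $s=p+2>4$.
- In case 3, let $w_n$ have amplitude $A_n$ and frequency $\omega_n$. Then $KA_n^{1/p}\ge1$ and $A_n\omega_n^p\to0$. Hence $\omega_n\to0$ and $\ddot w_n=-\omega_n^2w_n\to0$ locally uniformly, so $m\le1$.

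By Lemma 3(b), Lemma 4 applies in every case.

Choose $t_*\ge1$ so that $E_1\tilde E_1>0$ on $[t_*,\infty)$. By (5), Lemma 4 and Gronwall's inequality, $|\xi^n|\le C_1|\xi^n(0)|$ on $[0,t_*]$ for large $n$. For any fixed $t'>t_*$, the coefficients of (4) converge uniformly on $[t_*,t']$. Also $D\le C_2|\xi^n|$ on $[0,t']$ for large $n$, with $C_2$ independent of $t'$.

By Lemma 3(a), choose $t'$ so that the limiting transition matrix from $t_*$ to $t'$ has norm less than $1/(2C_1C_2)$. Then (11) holds with $R=n$ for large $n$, a contradiction. ∎

**Proof of Theorem 1:** Write $\rho=\rho_w\le KL^{1/p}$. Let two solutions be settled from $t_1$ on. For these times, $D\le C$ where $\rho>0$, and $\xi=0$ where $\rho=0$. Put $t_2=t_1+RKL^{1/p}$.

Suppose $t_2\le u<t$ and $\rho>0$ on $[u,t]$. Starting at $u_0=u$, apply Lemma 5 repeatedly, rescaling at $u_k$ by $\rho(u_k)$ to obtain $u_{k+1}$. Each step has length at least $\rho(u_k)$, so finitely many steps pass $t$. Each step halves $D$ and contributes at most $R^2$ to $\int dt/\rho$. Therefore

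$$D(t)\le C\exp\Big(-c\int_u^t\frac{du'}{\rho(u')}\Big).\tag{12}$$

Now let $t>t_2$ and $\rho(t)>0$. If $\rho$ vanishes in $[t_2,t)$, let $u$ decrease to its last zero. The integral diverges because $\rho$ is Lipschitz, so $D(t)=0$. Otherwise take $u=t_2$. In both cases, $|\xi_i(t)|$ is bounded by the right side of (8). Enlarging $C$ covers $[t_1,t_2]$.

A solution $e^*$ bounded on $\mathbb R$ is obtained as a limit of solutions started from zero at times $-n$. Letting $t_1\to-\infty$ in the bound just proved shows that it is unique. The same bound gives (8) and uniform global attraction.

Suppose uniform stability fails. Then solutions starting arbitrarily close to $e^*$ move a fixed distance from it, and by (8) they do so within a bounded time. Translate the initial times to zero and pass to a limit. The limiting input satisfies the same hypotheses, and one of its solutions branches off its bounded solution. Joining the two at the branch point gives a second solution bounded on $\mathbb R$, a contradiction. ∎

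## 5. Multiple steady states of the continuous differentiator

Both constructions use the classical degree of the period map [13]. The following version does not require uniqueness of solutions.

**Lemma 6:** (a) For every smooth $T$-periodic $v$, system (1) has a $T$-periodic solution.

(b) Let $v$ be bounded, measurable and $T$-periodic. Suppose there are $t_0\in\mathbb R$, $x^0\in\mathbb R^2$, $\varrho>0$ and a matrix $J$ with $\det J<0$, such that every solution with $|x(t_0)-x^0|=\varrho$ satisfies

$$x(t_0+T)-x(t_0)+\kappa J(x(t_0)-x^0)\ne0\quad\text{for all }\kappa\ge0.\tag{13}$$

Then every Fejér mean of $v$ of sufficiently high order has at least two $T$-periodic responses.

**Proof:** (a) Mollify $F,G$. The approximations are Lipschitz and converge uniformly, so they define continuous period maps $\Pi$ from time $t_0$. Let

$$\Omega=\{x:N(x-(v(t_0),\dot v(t_0)))<R\},$$

with $R$ large. By Lemma 1, $\Pi(\overline\Omega)\subset\Omega$ for fine mollifications. Contracting $\Pi$ to the center of $\Omega$ by the dilations of Lemma 1 shows that $\Pi-\mathrm{id}$ has degree $1$ on $\Omega$. The resulting periodic solutions have a limit that solves (1).

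(b) The Fejér means converge to $v$ boundedly almost everywhere. Condition (13) persists for all means of high order. Indeed, violations would have bounded $\kappa$, and would converge along a subsequence to a violation for $v$.

Fix such a mean. By the same argument, (13) persists under fine mollification of $F,G$. Then $\Pi-\mathrm{id}$ has degree $\operatorname{sgn}\det J=-1$ on the disc $|x-x^0|<\varrho$. It has degree $1$ on a set $\Omega$ containing the closed disc. Hence $\Pi$ has one fixed point inside the disc and another in $\Omega$ outside it.

Remove the mollification. By (13) with $\kappa=0$, neither limit lies on the circle. The two limits are therefore distinct. ∎

### 5.1 Insufficient smoothness

**Theorem 2:** For every $\alpha\in(0,1)$, all positive gains, every $0<r<s$ and every $\varepsilon>0$, there is a trigonometric polynomial $v$ with $\|v\|_r<\varepsilon$ for which (1) has two distinct periodic solutions.

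**Proof:** Put

$$A(y)=\begin{pmatrix}-F'(y)&1\\-G'(y)&0\end{pmatrix},\qquad S(\theta)=\begin{pmatrix}1&0\\-\theta&1\end{pmatrix}.$$

Choose $T_1>0$ so small that $B=\exp(T_1A(1))$ has $B_{12}>0$. Choose $\theta>0$ with $\operatorname{tr}(S(\theta)B)=\operatorname{tr}B-\theta B_{12}<-2$. For $T_2=\theta/G'(\eta)$, we have $\exp(T_2A(\eta))\to S(\theta)$ as $\eta\downarrow0$.

Fix $\eta$ so small that $M=\exp(T_2A(\eta))B$ has trace below $-2$. Its determinant lies in $(0,1)$. Thus one eigenvalue is below $-1$ and the other lies in $(-1,0)$. It follows that $J=M^2-I$ has negative determinant.

Let $y(t)$ equal $1$ for a time $T_1$ and then $\eta$ for a time $T_2$. Put $T=2(T_1+T_2)$, and extend $y$ antiperiodically by $y(t+T/2)=-y(t)$. An antiperiodic function has a unique antiperiodic primitive. Let $x_2^*$ be that primitive of $-G(y)$, and let $x_1^*$ be that of $x_2^*-F(y)$. Then $x^*$ is a periodic solution of (1) for $v=x_1^*-y$.

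Since $|y|$ is bounded away from zero, the period map is smooth near $x^*(0)$, with derivative $M^2$ there. So (13) holds on a small circle about $x^*(0)$. Lemma 6 gives a trigonometric polynomial $\bar v$ with two periodic responses. By (3), $\lambda^s\bar v(t/\lambda)$ also has two, and its $C^r$ norm is $O(\lambda^{s-r})$ as $\lambda\to0$. ∎

### 5.2 Exponents above 3/5

**Theorem 3:** Let $3/5<\alpha<1$. For all positive gains, every $r>0$ and every $\varepsilon>0$, there is a $2\pi$-periodic trigonometric polynomial $v$ with $\|v\|_r<\varepsilon$ for which (1) has two distinct $2\pi$-periodic solutions.

We first show that a singular zero acts on nearby solutions as a large shear. A similar unbounded stretching is known at grazing orbits of impact oscillators [14].

**Lemma 7:** Fix $0<\mu<1$ and $C_0>0$, and let $\delta>0$ be sufficiently small. Consider (4) on $[-\delta,\delta]$, with

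$$0\le a\le C_0|t|^{-\mu},\qquad0\le b\le C_0|t|^{-2\mu}.$$

On each side $0<\pm t\le\delta$, there is a basis of solutions $\psi^\pm,\chi^\pm$ such that

$$\psi_1^\pm\to1,\qquad\chi_1^\pm/t\to1,\qquad\chi_2^\pm\to1\qquad(t\to0).\tag{14}$$

Their values at $\pm\delta$ are continuous under almost everywhere convergence of $(a,b)$ within these bounds. If $b$ is integrable, continuation through zero acts on coordinates in these bases by $S(\theta)$, where $\theta\ge\frac12\int_{-\delta}^\delta b$.

**Proof:** Choose $\delta$ with $C_0\int_0^\delta(u^{-\mu}+u^{1-2\mu})\,du\le1/4$. On $(0,\delta]$, consider

$$
\begin{aligned}
f(t)&=1-\int_0^t\frac ut\big(a(u)+(t-u)b(u)\big)f(u)\,du,\\
g(t)&=1+\int_t^\delta\big(a(u)-(u-t)b(u)\big)g(u)\,du.
\end{aligned}
$$

Both kernels are bounded in modulus by $|a(u)|+ub(u)$. The Neumann series therefore give solutions with values in $[2/3,4/3]$. They extend continuously to zero, with $f(0)=1$. Set

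$$\chi^+=\Big(tf,\ 1-\int_0^tubf\,du\Big),\qquad\psi^+=\frac1{g(0)}\Big(g,\ \int_t^\delta bg\,du\Big).$$

These solve (4) and satisfy (14), so they are independent. Continuity in $(a,b)$ follows by dominated convergence in each term of the series.

The reflection $(t,\xi_2)\mapsto(-t,-\xi_2)$ preserves the form of (4) and reverses the sign of $a$. That sign was not used, so the same construction gives $\psi^-,\chi^-$.

If $b$ is integrable, then $\psi^\pm(0)=(1,\pm\theta^\pm)$. Since $g/g(0)\ge1/2$, each $\theta^\pm$ is at least half the integral of $b$ on its side. Matching at zero gives $S(\theta^++\theta^-)$. ∎

**Proof of Theorem 3:**

*Step 1: A periodic solution with a singular zero.* Let $m$ be the largest integer strictly below $p$. Since $s>5$,

$$m\ge3,\qquad s\le m+3\le2m.\tag{15}$$

Choose $\iota\in\{0,1\}$ so that $m+\iota$ is odd. For $\mathbf c=(c_0,c_1,c_2)$ on the unit sphere $\mathbb S^2$, let

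$$w_{\mathbf c}(t)=\eta\,\sin^{m-2}t\,\cos^\iota t\,\big(c_0\cos^2t+c_1\sin t\cos t+c_2\sin^2t\big).$$

Then $w_{\mathbf c}(t+\pi)=-w_{\mathbf c}(t)$. All zeros of $w_{\mathbf c}$ have order at most $m<p$, and the zero at $0$ has order at least $m-2$. Let $v_{\mathbf c}$ be the antiperiodic second primitive. Fix $\eta>0$ so small that $\|v_{\mathbf c}\|_r<\varepsilon/2$ for all $\mathbf c$.

If some $v_{\mathbf c}$ has two $2\pi$-periodic responses, we are done. Otherwise, by Lemma 6(a), each error system has exactly one $2\pi$-periodic solution $e^{\mathbf c}$. These solutions are uniformly bounded by Lemma 1. Compactness and uniqueness show that $e^{\mathbf c}(0)$ is continuous in $\mathbf c$. Uniqueness and the oddness of $F,G$ give

$$e^{-\mathbf c}=-e^{\mathbf c},\qquad e^{\mathbf c}(t+\pi)=-e^{\mathbf c}(t).$$

By the Borsuk–Ulam theorem, every continuous odd map $\mathbb S^2\to\mathbb R^2$ has a zero. Choose $\mathbf c$ with $e^{\mathbf c}(0)=0$, and write $e^*=e^{\mathbf c}$. By Lemma 2 and (15), this zero of $e_1^*$ has order $q\ge m\ge s/2$. It is therefore singular.

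*Step 2: Coupling consecutive singular zeros.* Let $0=t_1<\dots<t_\ell$ be the singular zeros in $[0,2\pi)$, and put $t_{\ell+1}=2\pi$. Consider (4) for $e^*$ and any other solution. By (5) and Lemma 2, Lemma 7 applies near each $t_i$, with constants independent of the other solution. Fix a common small $\delta$. Away from the singular zeros, $a,b$ have a fixed integrable bound.

Let $B_i(a,b)$ be the transition matrix from coordinates in the basis $(\psi^+,\chi^+)$ at $t_i$ to coordinates in the basis $(\psi^-,\chi^-)$ at $t_{i+1}$. It is continuous under almost everywhere convergence of these coefficients. Let $h_i$ be its $(1,2)$ entry for

$$a^*=F'(e_1^*),\qquad b^*=G'(e_1^*).$$

We show that an arbitrarily small smooth change of the signal makes all $h_i$ nonzero.

Suppose $h_i=0$. The solution $\chi=\chi^+$ from $t_i$ is then a multiple of $\chi^-$ at $t_{i+1}$. If $q<s$ is the order of $t_i$, then (14) gives

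$$\frac{G''(e_1^*)\chi_1}{F''(e_1^*)\chi_2}=O\big((t-t_i)^{1-q/s}\big)\to0\qquad(t\downarrow t_i).$$

Choose a compact interval $I$ just to the right of $t_i$ on which neither $e_1^*$ nor

$$Z=\chi_1\big(F''(e_1^*)\chi_2-G''(e_1^*)\chi_1\big)$$

vanishes. Take a nonzero smooth bump $\varphi\ge0$ supported inside $I$, and extend it by $\varphi(t+\pi)=-\varphi(t)$. Define

$$e_1^\sigma=e_1^*+\sigma\varphi,\qquad e_2^\sigma=\dot e_1^\sigma+F(e_1^\sigma),\qquad w^\sigma=-\dot e_2^\sigma-G(e_1^\sigma).$$

For small $\sigma$, the input $w^\sigma$ is smooth and antiperiodic, and it tends to the original input in $C^\infty$ as $\sigma\to0$. The zeros of the tracking error, and the solution near them, are unchanged.

Let $a^\sigma,b^\sigma,\chi^\sigma$ be the perturbed objects, and put $\Delta=\chi_1^\sigma\chi_2-\chi_2^\sigma\chi_1$. Then $\Delta=0$ between $t_i$ and $I$. On $I$,

$$\dot\Delta=-a^*\Delta-\chi_1^\sigma\big[(a^\sigma-a^*)\chi_2-(b^\sigma-b^*)\chi_1\big]=-a^*\Delta-\sigma\varphi Z+O(\sigma^2).$$

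So $\Delta\ne0$ at the right end of $I$ for small $\sigma\ne0$. Between $I$ and $t_{i+1}$, the functions $\chi^\sigma,\chi$ are thus independent solutions of the same system. Hence the new $h_i$ is nonzero.

Only this interval between singular zeros and its translates by multiples of $\pi$ are affected. After finitely many such changes, all $h_i$ are nonzero. We keep the names $v,e^*$ for the resulting smooth antiperiodic signal and its solution, with $\|v\|_r<\varepsilon$. Since $a^*,b^*$ have period $\pi$, the $h_i$ occur in equal pairs. Therefore

$$h:=\prod_{i=1}^\ell(-h_i)>0.\tag{16}$$

*Step 3: A second periodic solution.* No other solution meets $e^*$. Indeed, between singular zeros the coefficients of (4) are locally integrable, so a zero of $\xi$ propagates to both endpoints. If $\xi(t_i)=0$, write $\xi=u\psi^\pm+y\chi^\pm$ on either side. By (14), $u=0$, and then $y=0$.

Take any sequence of solutions $e^n$ with $0\ne e^n(\delta)-e^*(\delta)\to0$. By compactness and the uniqueness just shown, $e^n\to e^*$ locally uniformly. Thus $(a_n,b_n)\to(a^*,b^*)$ almost everywhere.

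We have $e^n(t_i)\ne e^*(t_i)=0$, so $e_1^n$ has at most a simple zero at $t_i$. By (5), applied with $e_1^n$, the coefficient $b_n$ is integrable there. In contrast, $b^*$ is not. Fatou's lemma shows that the shear parameters $\theta_{i,n}$ of Lemma 7 tend to $+\infty$.

The transition matrix of (4) from $\delta$ to $2\pi+\delta$ is

$$M_n=Q_n\,S(\theta_{\ell+1,n})B_{\ell,n}\cdots S(\theta_{2,n})B_{1,n}\,P_n^{-1}.$$

Here $B_{i,n}=B_i(a_n,b_n)$, and $P_n,Q_n$ are the basis matrices $(\psi^+,\chi^+)$ at the two endpoints. By periodicity, $P_n$ and $Q_n$ have the same invertible limit. Also

$$\theta^{-1}S(\theta)\to\begin{pmatrix}0&0\\-1&0\end{pmatrix}\qquad(\theta\to\infty).$$

Hence $M_n/\prod_{i=2}^{\ell+1}\theta_{i,n}$ converges to a matrix of rank one and trace $h$, independent of the sequence. Choose a basis in which this limit is $\operatorname{diag}(h,0)$, and let $J=\operatorname{diag}(1,-1)$ in that basis. Then

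$$\det(M_n-I+\kappa J)=(1+\det M_n-\operatorname{tr}M_n)-\kappa\big((M_n)_{11}-(M_n)_{22}\big)-\kappa^2.\tag{17}$$

Liouville's formula gives $\det M_n=\exp(-\int a_n)\le1$. By (16), both $\operatorname{tr}M_n$ and $(M_n)_{11}-(M_n)_{22}$ tend to $+\infty$. For large $n$, (17) is therefore negative for all $\kappa\ge0$.

The left side of (13), with $t_0=\delta$ and center on the reference solution, equals $(M_n-I+\kappa J)\xi^n(\delta)$. Since the sequence was arbitrary, (13) holds on every sufficiently small circle. Lemma 6(b) now gives two periodic responses for each Fejér mean of high order. These means converge to $v$ in $C^\infty$, so their norms are eventually below $\varepsilon$. ∎

## 6. Tuning and frequency analysis of the continuous differentiator

**Theorem 4:** Let $0<\alpha<1$, $r>2$ and $\Gamma>0$. There are gains $k_1,k_2>0$ that make (1) convergent for every signal with $\|v\|_r\le\Gamma$ if and only if

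$$\alpha\le\min\Big\{1-\frac2r,\ \frac35\Big\}.\tag{18}$$

**Proof:** Condition (18) says that $s\le\min\{r,5\}$. Necessity follows from Theorems 2 and 3.

For sufficiency, fix gains satisfying (7). Since $2<s\le r$, the interpolation inequality for Hölder norms gives $\sup|\ddot v|+[v]_s\le C\Gamma$. Dividing the state by $\gamma>0$ converts the differentiator with gains $(\gamma^{1/s}k_1,\gamma^{2/s}k_2)$ and signal $v$ into the one with gains $(k_1,k_2)$ and signal $v/\gamma$. Theorem 1 applies once $\gamma\ge C\Gamma/\varepsilon$. ∎

For bounded signals with a bound on the third, fourth or fifth derivative, the largest admissible exponents are $1/3$, $1/2$ and $3/5$, respectively. Bounds on any finite number of further derivatives do not enlarge the range.

**Corollary 1:** If $\alpha\le1/3$ or (7) holds, there is $\varepsilon'>0$ such that (1) is convergent for $v=A\sin\omega t$ whenever $A,\omega>0$ and

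$$A\,\omega^{2/(1-\alpha)}\le\varepsilon'.$$

In cases 1 and 2 of Theorem 1, the same holds for every signal bounded by $A$ with spectrum in $[-\omega,\omega]$.

**Proof:** Bernstein's inequality gives $\sup|v^{(k)}|\le A\omega^k$ for all $k$. Hence $[v]_s\le2A\omega^s$, and Theorem 1 applies. ∎

In this range, the response to a sinusoid is periodic and independent of the initial state. Thus the frequency response approximated in [1] is well defined there. For $\alpha>3/5$ and gains satisfying (7), every such sinusoidal test finds a unique response, although Theorem 3 gives arbitrarily small smooth signals with two.

**Remark 1:** The constant $\varepsilon$ in Theorem 1 is obtained by compactness and is not explicit. Theorem 3 gives no bound on the degree of the trigonometric polynomial and no lower bound on the distance between its responses. For $1/3<\alpha\le3/5$, we have not determined which gains violating (7) also satisfy the conclusion of Theorem 1.

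## 7. Conclusion

The continuous finite-time-convergent differentiator can be tuned to have a unique, globally stable steady state throughout a ball of $C^r$, $r>2$, exactly when $\alpha\le\min\{1-2/r,3/5\}$. Within this range, suitable gains give exponential decay of the transient after a finite entry time. Outside it, every choice of gains admits a signal in the ball with two periodic derivative estimates. Finding the corresponding critical exponents for differentiators of higher order is a natural next problem.
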